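\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\e}{\mathrm{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Note on the Chow--Robbins boundary and the irrationality exponent of the coin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $b$ be the optimal boundary of the stopping problem
\[V(t,x)=\sup_\tau \e\Big[\frac{x+X_\tau}{t+\tau}\Big]\]
for a random walk $X$ with bounded, centered increments of unit variance. We express $b(t)$, up to $O(t^{-3/8})$, through the expected maximum of $X$ relative to the tangent of the Brownian boundary $\alpha\sqrt t$. For lattice increments we identify the first irregular term of $b$. In the Chow--Robbins game with a coin of bias $p$, the remainder $b(t)-\alpha\sqrt t-c_0-c_1t^{-1/2}$ has the exact decay exponent $\frac14+\frac3{4\mu}$, where $\mu$ is the irrationality exponent of $p$, taken to be $\infty$ for rational $p$. If $p$ is a quadratic irrational, the remainder is $t^{-5/8}(\Psi(\log t)+o(1))$ with a continuous periodic function $\Psi$ that is not differentiable on a dense set.
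\end{abstract}

\section{Motivation}
Let $X_n=\xi_1+\dots+\xi_n$ be a random walk with $\e\xi=0$ and $\e\xi^2=1$, let $g(t,x)=x/t$, and put
\begin{equation}\label{eq:V}
V(t,x)=\sup_\tau\e[g(t+\tau,x+X_\tau)],\qquad t>0,\ x\in\RR,
\end{equation}
with $\tau$ ranging over the a.s.\ finite stopping times. One stops as soon as the position reaches a boundary $b$ \cite{CR65,Dvo67}. Shepp \cite{She69} and Walker \cite{Wal69} proved that $b(t)\sim\alpha\sqrt t$, where $\alpha=0.8399\ldots$ Constant corrections to Brownian boundaries go back to \cite{Che65,CP76,Hog86}. For the fair coin the constant is $-\frac12$, see \cite{LYA07}. A further term of order $t^{-1/4}$ was seen numerically in \cite{CF22} and established by Elton \cite{Elt22}. Vecer \cite{Vec26} recently improved the remainder, so that for the fair coin
\begin{equation}\label{eq:elton}
b(n)=\alpha\sqrt n-\frac12+\frac{\zeta(3/2)\sqrt\alpha}{2\pi^{3/2}}\,n^{-1/4}+O(n^{-1/2}).
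\end{equation}

Formula \eqref{eq:elton} looks regular, but the problem is not. Christensen and Fischer \cite{CF19} showed that $V(t,\cdot)$ has a dense set of kinks, caused by paths that land exactly on the boundary, and they expected $b$ to be irregular too. Their proof has two cases, according to whether the jump sizes are commensurable, and both end in the same conclusion. We ask how large the irregular part of $b$ is, and whether its size distinguishes the two cases.

It turns out that the size measures how far from commensurable the jumps are. Take a coin with bias $p\in(0,1)$, standardized to mean $0$ and variance $1$. Let $\mu\in[2,\infty]$ be the irrationality exponent of $p$, with $\mu=\infty$ for rational $p$. Theorem \ref{th:main} gives constants $c_0,c_1$ with
\[\limsup_{t\to\infty}\frac{\log|b(t)-\alpha\sqrt t-c_0-c_1t^{-1/2}|}{\log t}=-\frac14-\frac3{4\mu},\]
and no other constants do better. Elton's exponent $\frac14$ is thus one end of a continuum. The other end, $\frac58$, holds for almost every coin. The theorem covers all bounded lattice increments and gives the irregular term as an explicit series. It rests on Theorem \ref{th:gen}, which holds for all bounded increments and replaces the curved boundary by a straight line. Both are proved in Section \ref{sec:res}, and Section \ref{sec:ex} contains examples.

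\section{Results}\label{sec:res}
Throughout, $|\xi|\le L$, $\kappa=\e\xi^3$ and $\Lambda(s)=\log\e e^{s\xi}$. Constants $c,C>0$ may depend on the law of $\xi$ and on fixed parameters. The time $t$ is large, and $\theta,\eps>0$ are small.

The function $W=V-g$ is convex and nonincreasing in $x$, being a supremum of such functions. The Bellman equation reads
\begin{equation}\label{eq:bell}
W(t,x)=\Big(\e W(t+1,x+\xi)-\frac{x}{t(t+1)}\Big)^+ .
\end{equation}
The expression in brackets is continuous and strictly decreasing in $x$, and $b(t)$ is its zero. With $I_j=\int_0^\infty r^je^{\alpha r-r^2/2}dr$, the constant $\alpha$ solves $\alpha=(1-\alpha^2)I_0$. We put
\[b_0(t)=\alpha\sqrt t+\frac{(2-\alpha^2)\kappa}{6},\qquad \theta(t)=b_0'(t)=\frac{\alpha}{2\sqrt t}.\]
Let $\lambda=\lambda_\theta=2\theta+O(\theta^2)$ be the positive root of $\Lambda(\lambda)=\theta\lambda$. It is analytic in $\theta$ near $0$. Define
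\[M_\theta=\sup_{n\ge0}(X_n-\theta n),\qquad \rho(\theta)=\frac1{\lambda_\theta}-\e M_\theta .\]
Finally let $R_y$ be the overshoot $X_n-y$ at the first $n$ with $X_n>y\ge0$. For $0\le\gamma<2$ we consider the condition that, for some numbers $r_1,r_2$,
\begin{equation}
\e R_y^j=r_j+O(y^{-\gamma})\quad\text{as }y\to\infty,\qquad j=1,2.\tag{$O_\gamma$}
\end{equation}
Note that $(O_0)$ always holds.

\subsection{General increments}
We fix $\gamma$ such that $(O_\gamma)$ holds, and write $v=r_2-r_1^2$ and $P_\theta u(y)=\e u(y+\theta-\xi)$. The variable $y$ will be the distance below $b_0$. The first lemma solves a stopping problem with a straight boundary. Such solutions in terms of the maximum originate in \cite{DLT72}.

\begin{lemma}\label{lem:line}
Put
\[f_\theta(y)=\frac{\lambda y-1+e^{-\lambda y}}{\theta\lambda}-ve^{-\lambda y},\qquad u_\theta(y)=f_\theta(y)-\frac1\theta\e(y-\rho(\theta)-M_\theta)^+,\]
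and $d_\theta=f_\theta-P_\theta u_\theta$.
\begin{enumerate}
\item[(a)] We have $0\le\rho(\theta)\le L$. The function $d_\theta$ is nondecreasing, vanishes at $\rho(\theta)$, and satisfies
\[f_\theta-u_\theta=d_\theta^+,\qquad P_\theta u_\theta-u_\theta=d_\theta^-,\qquad |d_\theta(y)|\ge\min\Big(1,\frac{|y-\rho(\theta)|}{2L}\Big).\]
\item[(b)] On every fixed half-line $[-K,\infty)$ we have $|u_\theta|+|u_\theta'|\le Ce^{-\lambda y}$ a.e. For $a\ge\rho(\theta)$, the supremum of $e^{\lambda y}|u_\theta(y)|$ over $[a,\infty)$ is at most its supremum over $[a-L,a]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\rho=\rho(\theta)$. Optional stopping of $e^{\lambda(X_n-\theta n)}$ gives
\begin{equation}\label{eq:lund}
e^{-\lambda(y+L)}\le P(M_\theta>y)\le e^{-\lambda y},\qquad y\ge0,
\end{equation}
so $0\le\rho\le L$. Let $Z=M_\theta+\xi-\theta$ with an independent $\xi$. Then $Z^+$ has the law of $M_\theta$, hence $\e Z^-=\theta$. Since $P_\theta f_\theta=f_\theta+1$,
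\[d_\theta(y)=\theta^{-1}\e(y-\rho-Z)^+-1 .\]
This function is convex and nondecreasing. It equals $0$ at $\rho$ and $-1$ on $(-\infty,\rho-2L]$. For $y\ge\rho$ we have $(y-\rho-Z)^+=(y-\rho-Z^+)^++Z^-$, so $d_\theta=f_\theta-u_\theta$ there. This proves (a).

For (b) we rewrite
\[u_\theta(y)=\theta^{-1}\big(\lambda^{-1}e^{-\lambda y}-\e(M_\theta+\rho-y)^+\big)-ve^{-\lambda y}.\]
By \eqref{eq:lund} this gives the bound on $u_\theta'$ and shows $u_\theta(\infty)=0$. Both $u_\theta$ and $e^{-\lambda y}$ are $P_\theta$-harmonic on $[\rho,\infty)$. The walk $y+\theta n-X_n$ either enters $[a-L,a]$ or tends to $\infty$, so optional stopping gives the last claim. With $a=\rho$ it yields the bound on $u_\theta$.
\end{proof}

\begin{lemma}\label{lem:walk}
Fix $K\ge1$. Let $Y_n=y+\theta_0+\dots+\theta_{n-1}-X_n$ with $y>-K$ and constants $0\le\theta_j\le\theta$. Let $\sigma$ be the first $n$ with $Y_n\le-K$, and let $1\le a\le1/\theta$.
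\begin{enumerate}
\item[(a)] The expected number of $n<\sigma$ with $Y_n\le a$ is at most $Ca^2$.
\item[(b)] The probability that $Y$ exceeds $a$ before $\sigma$ is at most $C(y+K+L)/a$.
\item[(c)] If $y\le K$, then $P(\sigma>n)\le Cn^{-1/2}$ for $1\le n\le\theta^{-3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) it suffices to treat large integers $a\le2/\theta$. If $Y_n\le a$, the event $X_{n+a^2}-X_n\ge4a$ forces $\sigma\le n+a^2$. Its probability is at least $c$ by the central limit theorem. So the count is dominated by $a^2$ times a geometric variable.

Part (b) holds because $1-e^{-\lambda(Y_n+K+L)}$, stopped at $\sigma$, is a nonnegative supermartingale.

For (c) put $a=\sqrt n$. By (a) and (b), the expected time spent in $(2^{j-1},2^j]$ before $\sigma$ is at most $C2^j$. Hence the expected time spent below $a$ is at most $Ca$, and $P(\sigma>n)\le C/a+Ca/n$.
\end{proof}

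Next we subtract $V$ from a mixture of exponential martingales, modelled on Shepp's solution and on the upper bound in \cite{CF22}. Write
\[\mathcal P_t=\Big(\frac t{t+1}\Big)^{3/2}P_{b_0(t+1)-b_0(t)}.\]

\begin{lemma}\label{lem:red}
There are functions $F_t,U_t$ on $\RR$ with $U_t=\min(F_t,\mathcal P_tU_{t+1})$ and the following properties.
\begin{enumerate}
\item[(a)] $F_t(y)=y^2-v+\theta(t)\Pi(y)+O(1/t)$ locally uniformly in $y$, where $\Pi$ is a polynomial of degree at most $3$.
\item[(b)] $U_t$ is bounded on every half-line $[-K,\infty)$, uniformly in $t$.
\item[(c)] $F_t-\mathcal P_tU_{t+1}$ is strictly increasing. Its zero is $b_0(t)-b(t)$, and this is bounded in $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k_1=\kappa(1+\alpha^2)/3$ and
\[H(t,x)=(1-\alpha^2)\int_0^\delta e^{sx-t\Lambda(s)}(1+k_1s+k_2s^2)\,ds .\]
Given $k_2$, we take $\delta$ so small that the polynomial is positive and $\Lambda(s)\ge s^2/4$ on $[0,\delta]$. Then $H$ is positive, increasing and convex in $x$, and $H(t+n,x+X_n)$ is a martingale. Integration by parts gives
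\[(1-\alpha^2)(I_0,\dots,I_4)=(\alpha,\,1,\,2\alpha,\,2+2\alpha^2,\,8\alpha+2\alpha^3).\]
Put $x=\alpha\sqrt t+z$, substitute $s=r/\sqrt t$, and expand the integrand in powers of $t^{-1/2}$. The terms of order $t^{-1/2}$ and $t^{-1}$ in $H-g$ cancel. Locally uniformly in $z$ we obtain
\[t^{3/2}(H-g)=\alpha z^2-\frac{\kappa\alpha(2-\alpha^2)}3z+2\alpha k_2+k+t^{-1/2}\Pi_1(z)+O(1/t),\]
where $k$ does not depend on $k_2$ and $\deg\Pi_1\le3$. Define
\[F_t(y)=\frac{t^{3/2}}\alpha(H-g)(t,b_0(t)-y),\qquad U_t(y)=\frac{t^{3/2}}\alpha(H-V)(t,b_0(t)-y).\]
A suitable $k_2$ gives (a). The recursion for $U_t$ and the description of the zero in (c) restate \eqref{eq:bell}.

As $F_t$ is convex, (a) gives $F_t\ge-C$ on $\RR$. Hence $V\le H+Ct^{-3/2}$, that is, $U_t\ge-C$. For $x\le b_0(t)$ consider the rule that stops on reaching $b_0$. It is a.s.\ finite by the law of the iterated logarithm, and $H$ is bounded up to that time. It shows that $U_t\le C$ for $y\ge0$. Since also $U_t\le F_t$, (b) follows.

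The same construction with $v=-1$ gives a martingale function that dominates $g$, hence $V$. So $W(t,x)\le W(t,b_0(t))\le C_0t^{-3/2}$ for $x\ge b_0(t)$. Fix an integer $m>2C_0/\alpha$ and let $x\ge b_0(t)+m(L+1)$. For $m$ steps the walk stays above $b_0$, and the term subtracted in \eqref{eq:bell} is at least $\frac\alpha2t^{-3/2}$. Iterating \eqref{eq:bell} gives $W(t,x)=0$. Thus $y=b_0(t)-b(t)$ is bounded below. At this point $F_t(y)=U_t(y)\le C$, so by (a) and convexity it is also bounded above.
\end{proof}

From now on we fix $K>L+1$ with $|b_0(t)-b(t)|<K$ for large $t$.

By Lemma \ref{lem:line} there is a sequence $\theta\to0$ along which $\rho(\theta)\to\rho_0$ and $u_\theta\to u$ locally uniformly. The limit $u$ is bounded and Lipschitz on right half-lines. Lemma \ref{lem:line}(a) holds for $u$, $\rho_0$, $P_0$ and $f(y)=y^2-v$. In particular $u=f$ below $\rho_0$ and $u=P_0u$ on $[\rho_0,\infty)$, and the same relations hold a.e.\ for the derivatives. Optional stopping gives
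\begin{equation}\label{eq:u}
u(\rho_0+y)=\e(\rho_0-R_y)^2-v,\qquad u'(\rho_0+y)=2(\rho_0-\e R_y),
\end{equation}
for all $y\ge0$ and for a.e.\ $y\ge0$, respectively. Taking $y=0$ shows $\rho_0=\e R_0^2/(2\e R_0)$, the ladder height constant familiar from \cite{Sie79,Hog86}. If $\gamma>0$, the boundedness of $u$ forces $\rho_0=r_1$. Hence in all cases
\begin{equation}\label{eq:decay}
|u(y)|+|u'(y)|\le C(1+|y|)^{-\gamma}\quad\text{for a.e. }y\ge-K-L .
\end{equation}

\begin{lemma}\label{lem:crude}
On $[-K-L,\infty)$ we have $|U_t-u|\le C\theta(t)^{\gamma/2}$ and $|u_\theta-u|\le C\theta^{\gamma/2}$.
\end{lemma}

\begin{proof}
For the first claim let $w_n=U_{t+n}$, $\theta=\theta(t)$ and $\theta_n=b_0(t+n+1)-b_0(t+n)$. For the second let $w_n=u_\theta$ and $\theta_n=\theta$. Put $D_n=|w_n-u|$. We compare the equations for $w_n$ and $u$. For $y\le-K$ both functions equal their obstacles, for $y\ge K$ both equal their continuation values, and in between both are the minimum of the two. The obstacles differ by $O(\theta)$ on $[-K-L,K]$. With \eqref{eq:decay} we get $D_n\le C\theta$ on $[-K-L,-K]$ and
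\begin{equation}\label{eq:rec}
D_n(y)\le P_{\theta_n}D_{n+1}(y)+C\theta(1+|y|)^{-\gamma},\qquad y>-K .
\end{equation}
Let $a=\theta^{-1/2}$ and $S=\sup_n\sup_{y\ge a-L}|w_n(y)|<\infty$. Above $a$ we have $|w_n|\le P_{\theta_n}|w_{n+1}|$. In the first case the walk $Y$ a.s.\ returns to $[a-L,a]$. In the second it returns or $u_\theta(Y_n)\to0$. So $S$ is also the supremum over $n$ and $y\in[a-L,a]$.

Start $Y$ at any time in a point $y\le a$, and run it until $\sigma$ or until it exceeds $\Theta a$. By Lemma \ref{lem:walk}(b) we can fix $\Theta\ge1$ so that the second event has probability at most $\frac12$. By Lemma \ref{lem:walk}(a), applied on dyadic intervals, the error terms in \eqref{eq:rec} have expected sum at most $C\theta a^{2-\gamma}=Ca^{-\gamma}$. Here we use $\gamma<2$. Thus
\[D_n(y)\le Ca^{-\gamma}+S/2\qquad\text{for }y\le a.\]
Together with \eqref{eq:decay} this gives $S\le Ca^{-\gamma}+S/2$, and the lemma follows.
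\end{proof}

\begin{theorem}\label{th:gen}
Let the increments be bounded and centered with variance $1$.
\begin{enumerate}
\item[(i)] We have $b(t)=\alpha\sqrt t+c_0+O(t^{-1/4})$, where
\[c_0=\frac{(2-\alpha^2)\kappa}6-\frac{\e R_0^2}{2\e R_0}.\]
\item[(ii)] If $(O_\gamma)$ holds with $0\le\gamma<2$, there is a constant $e_1$ such that
\[b(t)=b_0(t)-\rho(\theta(t))+e_1\theta(t)+O\big(t^{-3/8-3\gamma/16}\big).\]
In particular, $b(t)=b_0(t)-\rho(\theta(t))+O(t^{-3/8})$ always holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $t$ and put $\theta=\theta(t)$, $A=\theta^{\gamma/2}$ and $y_0=b_0(t)-b(t)$. Parts 1 to 3 prove (ii), and part 4 proves (i).

1. \emph{A comparison function.} Locally uniformly, $f_\theta=f+\theta\Pi_0+O(\theta^2)$ with a polynomial $\Pi_0$ of degree at most $3$. Define $e_0,\dots,e_3$ by
\[\Pi(y)-\Pi_0(y)=e_0+2e_1y+e_2(y^2-v)+e_3(y^3/3-vy).\]
With $\bar y=y+e_1\theta$ let
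\[\tilde u(y)=e_0\theta+(1+e_2\theta)u_\theta(\bar y)+e_3\theta\int_0^{\bar y}u_\theta ,\]
and define $\tilde f$ from $f_\theta$ in the same way. Since $|\theta(t+n)-\theta|\le Cn\theta^3$, Lemma \ref{lem:red}(a) gives
\begin{equation}\label{eq:obst}
|F_{t+n}-\tilde f|\le C(\theta^2+n\theta^3)\quad\text{on }[-K-L,K].
\end{equation}
Lemma \ref{lem:line}(a) and $u_\theta(\infty)=0$ give
\begin{align*}
\tilde f-\tilde u&=(1+e_2\theta)d_\theta^+(\bar y)+e_3\theta\int_0^{\bar y}d_\theta^+,\\
P_\theta\tilde u-\tilde u&=(1+e_2\theta)d_\theta^-(\bar y)-e_3\theta\int_{\bar y}^\infty d_\theta^- .
\end{align*}
As $d_\theta$ is monotone and $0\le\rho(\theta)\le L$, the right sides are $(1+O(\theta))d_\theta^\pm(\bar y)$ for $|y|\le K$. Hence $\tilde u=\tilde f$ for $y\le-K$, $\tilde u=P_\theta\tilde u$ for $y\ge K$, and
\begin{equation}\label{eq:tilde}
\tilde u=\min(\tilde f,P_\theta\tilde u),\qquad \tilde f-P_\theta\tilde u=(1+O(\theta))\,d_\theta(\bar y)\qquad\text{for }|y|\le K.
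\end{equation}

2. \emph{Bounds on $[-K-L,\infty)$.} By Lemma \ref{lem:line}(b), $\tilde u$ and $\tilde u'$ are uniformly bounded. Let $a=\theta^{-1/2}$. Lemma \ref{lem:crude} and \eqref{eq:decay} give $|u_\theta|\le C(1+y)^{-\gamma}$ on $[0,a]$. Lemma \ref{lem:line}(b) then gives $|u_\theta|\le CAe^{-\lambda(y-a)}$ on $[a,\infty)$. So
\[\theta\int_0^\infty|u_\theta|\le C\theta a^{2-\gamma}+CA\le CA.\]
It follows that $|\tilde u-u|\le CA$. By Lemma \ref{lem:crude}, $D_n:=|U_{t+n}-\tilde u|\le CA$ for all $n\ge0$.

3. \emph{Comparison over $\ell$ steps.} Let $\theta_n=b_0(t+n+1)-b_0(t+n)$. Then $|\theta_n-\theta|\le C(n+1)\theta^3$, and the factor in $\mathcal P_{t+n}$ is $1-O(\theta^2)$. For $y>-K$ we therefore have
\[D_n^\ast:=|\mathcal P_{t+n}U_{t+n+1}-P_\theta\tilde u|\le P_{\theta_n}D_{n+1}+C(\theta^2+n\theta^3).\]
By part 1, $D_n\le D_n^\ast+C(\theta^2+n\theta^3)$ for $y>-K$, and $D_n\le C(\theta^2+n\theta^3)$ on $[-K-L,-K]$. We iterate from $y_0$ up to time $\sigma\wedge\ell$, where $\ell=\lfloor\theta^{-3/2}A^{1/2}\rfloor$. Part 2 and Lemma \ref{lem:walk}(c) yield
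\[D_0^\ast(y_0)\le C\big(\theta^2\ell^{1/2}+\theta^3\ell^{3/2}+A\ell^{-1/2}\big)\le C\theta^{3/4+3\gamma/8}.\]
At $y_0$ we have $F_t=\mathcal P_tU_{t+1}$. By \eqref{eq:obst} and \eqref{eq:tilde}, the same bound holds for $|d_\theta(y_0+e_1\theta)|$. By Lemma \ref{lem:line}(a) it then holds for $|y_0+e_1\theta-\rho(\theta)|$. This is (ii).

4. Repeat part 3 with $u,f,P_0$ in place of $\tilde u,\tilde f,P_\theta$. The error in each step is now $O(\theta)$, and $D_n\le C$. With $\ell=\lfloor1/\theta\rfloor$ we get $|y_0-\rho_0|\le C(\theta\ell^{1/2}+\ell^{-1/2})\le C\theta^{1/2}$.
\end{proof}

\begin{remark}
Spitzer's formula \cite{Spi56} states that $\e M_\theta=\sum_{n\ge1}\frac1n\e(X_n-\theta n)^+$. So $\rho$ has a kink at every slope $\theta$ with $P(X_n=\theta n)>0$ for some $n$. These are the exact landings of \cite{CF19}. It remains to add them up.
\end{remark}

\subsection{Lattice increments}
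Now let $\xi=h(J-\omega)$, where $J$ is integer valued, $\omega=\e J$, and the span $h>0$ is maximal. Let $\mu\in[2,\infty]$ be the supremum of all $m$ such that $|\omega-a/q|<q^{-m}$ for infinitely many integer pairs $(a,q)$ with $q\ge1$. This is the irrationality exponent if $\omega$ is irrational, and it is $\infty$ if $\omega$ is rational. Write $\|x\|$ for the distance from $x$ to $\ZZ$. The condition
\begin{equation}
\|m\omega\|\ge c\,m^{-\nu}\quad\text{for all }m\ge1\tag{$D_\nu$}
\end{equation}
implies $\nu\ge1$. It holds for every $\nu>\mu-1$, and with $\nu=1$ for quadratic irrationals.

The next proof follows the usual Fourier approach to renewal remainders, compare \cite{Car83}.

\begin{lemma}\label{lem:ren}
$(D_\nu)$ implies $(O_\gamma)$ for every $0\le\gamma<2/\nu$.
\end{lemma}

\begin{proof}
Let $\varphi(z)=\e e^{zR_0}$ and let $c$ be small. If $|\re z|\le c$ and $|\varphi(z)-1|\le c$, then
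\[\e|e^{zR_0}-1|^2=\varphi(2\re z)-2\re\varphi(z)+1\le Cc,\]
and so $|\varphi'(z)|\ge\frac12\e R_0$. Since $\varphi''$ is bounded in this strip, the zeros of $\varphi-1$ in it are simple and uniformly separated. Moreover, on $-1\le\re z\le c/2$ the function $|\varphi-1|$ is bounded below outside discs of any fixed radius around the zeros.

Let $z$ be such a zero. Then $\re z\ge0$. The Wiener--Hopf factorization \cite[XVIII.3]{Fel71} writes $1-\e e^{z\xi}$ as $1-\varphi(z)$ times an entire function, so $\e e^{z\xi}=1$. As $h$ is maximal and $c$ is small, $z=2\pi im/h+w$ with $m\in\ZZ$ and $w$ small. Then $\Lambda(w)=\pm2\pi i\|m\omega\|$. From $\Lambda(w)=\frac12w^2(1+O(w))$ we get $\re z\ge\|m\omega\|^{1/2}$. There are boundedly many zeros for each $m$, and only $z=0$ for $m=0$.

Let $\mathcal N$ be the renewal function of $R_0$, including the renewal at $0$. Laplace inversion gives
\[\frac1\delta\int_0^\delta\mathcal N(y-s)\,ds=\frac1{2\pi i}\int_{\re z=-1}\frac{e^{\delta z}-1}{\delta z^2}\,\frac{e^{-zy}}{\varphi(z)-1}\,dz .\]
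Take $\delta=y^{-2}$ and move the contour to $\re z=c/4$, with small detours around the zeros. The new integral is exponentially small in $y$. The pole at $0$ contributes $y/\e R_0+\text{const}+O(\delta)$. The other poles contribute at most
\[C\sum_{m\ge1}\min\Big(\frac1m,\frac1{\delta m^2}\Big)e^{-y\|m\omega\|^{1/2}}.\]
By $(D_\nu)$, the integers $m\ge0$ with $\|m\omega\|\le4^jy^{-2}$ are at least $c(4^jy^{-2})^{-1/\nu}$ apart. Summing over $j\ge0$ bounds the last display by $Cy^{-2/\nu}\log y$. The same holds at $y+\delta$. Since $\mathcal N$ is monotone, $\mathcal N(y)=y/\e R_0+\text{const}+O(y^{-\gamma})$.

Finally, $\e R_y^j=\int_{[0,y]}k_j(y-s)\,d\mathcal N(s)$, where $k_j(x)=\e((R_0-x)^+)^j$ is monotone and vanishes for $x\ge L$. Integration by parts gives $(O_\gamma)$.
\end{proof}

The irregular term of $b$ will be given by the $\frac12$-H\"older function
\[\Phi(x)=\sum_{n\ge1}\frac{B(nx)}{n^{3/2}},\qquad B(x)=\{x\}^2-\{x\}+\frac16=\frac1{\pi^2}\sum_{m\ge1}\frac{\cos2\pi mx}{m^2}.\]
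Its formal derivative is twice Hecke's series $\sum n^{-s}(\{nx\}-\frac12)$ at $s=\frac12$, see \cite{Hec22}. Pointwise exponents that depend on rational approximation are known for Riemann's function \cite{Jaf96} and for fractional integrals of modular forms \cite{Pas19}. Lemma \ref{lem:phi} is a one-sided statement of this kind, and we prove it directly.

Under $(D_\nu)$ we put
\[\beta=\frac12+\frac3{2(\nu+1)},\qquad Q=\eps^{-1/(\nu+1)},\qquad\text{so that }\eps^\beta=Q^{-2-\nu/2}.\]
If $|x-\omega|\le\eps$, then $\|mx\|\ge cm^{-\nu}$ for $1\le m\le cQ$. This has two consequences. First, for $\delta\ge Q^{-\nu}$ the integers $m\ge0$ with $\|mx\|\le\delta$ are at least $c\delta^{-1/\nu}$ apart, so
\begin{equation}\label{eq:S1}
\sum_{m\ge1,\ \|mx\|\le\delta}m^{-2}\le C\delta^{2/\nu}.
\end{equation}
Second, every fraction in $[\omega,\omega+\eps]$ has reduced denominator larger than $cQ$. At most $1+4\eps q^2$ of them have reduced denominator in $[q,2q]$. Summing over dyadic $q$ gives
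\begin{equation}\label{eq:S2}
\#\{(k,n):1\le n\le N,\ \omega\le k/n\le\omega+\eps\}\le C(N/Q+\eps N^2),
\end{equation}
and this set is empty for $N\le cQ$.

\begin{lemma}\label{lem:phi}
Let $a/q$ denote a reduced fraction.
\begin{enumerate}
\item[(a)] $\Phi(\frac aq+\Delta)-\Phi(\frac aq)\sim-\frac2\pi\zeta(\frac32)\,q^{-3/2}\Delta^{1/2}$ as $\Delta\downarrow0$.
\item[(b)] There is an absolute constant $c_\ast>0$ with the following property. If $0<\Delta\le c_\ast q^{-2}$, then on $[\frac aq+\Delta,\frac aq+2\Delta]$ the uniform distance from $\Phi$ to any affine function is at least $c_\ast q^{-3/2}\Delta^{1/2}$.
\item[(c)] Assume $(D_\nu)$ with $\nu\ne2$. There is a number $\Phi^\ast$, depending only on $\omega$ and on the sign of $\nu-2$, such that
\[\mathcal R(\eps):=\Phi(\omega+\eps)-\Phi(\omega)-\Phi^\ast\eps=O(\eps^\beta).\]
\item[(d)] If $\omega$ is a quadratic irrational and $\nu=1$, then $\mathcal R(\eps)=\eps^{5/4}(\Psi_0(\log\eps)+o(1))$. The function $\Psi_0$ is continuous, periodic, and not differentiable on a dense set.
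\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\Phi(x)=\pi^{-2}\sum_mm^{-2}S(mx)$ with $S(x)=\sum_nn^{-3/2}\cos2\pi nx$. The function $S$ is $\frac12$-H\"older and differentiable off $\ZZ$. Since $\int_0^\infty s^{-3/2}(1-\cos s)ds=\sqrt{2\pi}$, we have $S(x)-S(0)\sim-2\pi\sqrt x$ as $x\downarrow0$. By dominated convergence only the multiples $m$ of $q$ contribute, and they give the claim.

(b) Fix a smooth nonzero $\psi\ge0$ supported in $(1,2)$, and put
\[I(G)=\int G(a/q+\Delta s)\psi''(s)\,ds.\]
This functional vanishes on affine functions. Let $G_0(x)=q^{-2}\Phi(qx)$. Since $q\Delta\le c_\ast$, part (a) at the point $0$ gives $I(G_0)\ge cq^{-3/2}\Delta^{1/2}$ for small $c_\ast$, with an absolute $c$. From $B''=2-2\sum_k\delta_k$ we get
\[I(\Phi-G_0)=-2\Delta\lim_{r\downarrow0}\sum_{j\ge1}\sum_{n\ge1}\Big(\mathbb I\{an\equiv-j\bmod q\}-\frac1q\Big)\psi_j(n),\]
where $\psi_j(n)=e^{-rn}n^{-1/2}\psi(j/(q\Delta n))$. The congruence selects one residue class of $n$. By the trapezoidal rule with steps $q$ and $1$, the inner sum is at most
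\[Cq\int|\psi_j''|\le Cq(q\Delta/j)^{3/2}\]
in absolute value, uniformly in $r$. Hence $|I(\Phi-G_0)|\le C(q^2\Delta)^2q^{-3/2}\Delta^{1/2}$. For small $c_\ast$ this is less than $\frac12I(G_0)$, which proves (b).

(c) Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For real $N\ge1$ put
\[\Phi_{\le N}(x)=\sum_n\chi(n/N)n^{-3/2}B(nx),\qquad\Phi_N=N\partial_N\Phi_{\le N}.\]
Insert the Fourier series of $B$ and sum by parts three times in $n$. Then use \eqref{eq:S1} with $\delta=2^jQ^{-\nu}$, $j\ge0$. For $|x-\omega|\le\eps$ and $N\ge Q^\nu$ this gives
\begin{equation}\label{eq:block}
|\Phi_N(x)|\le CN^{-1/2}\sum_mm^{-2}(1+N\|mx\|)^{-3}\le CN^{-1/2}Q^{-2}.
\end{equation}
Also $\Phi_N''\le CN^{3/2}$ as a distribution, because $B''\le2$. We apply \eqref{eq:block} with $\eps_N=N^{-1-1/\nu}$ in place of $\eps$, at the points $\omega$ and $\omega\pm\eps_N$. The result is
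\[|\Phi_N'(\omega)|\le CN^{-1/2-2/\nu}/\eps_N+CN^{3/2}\eps_N\le CN^{1/2-1/\nu}.\]
Put $\Phi^\ast=\lim_N\Phi_{\le N}'(\omega)$ if $\nu<2$, and $\Phi^\ast=0$ if $\nu>2$. In both cases $|\Phi_{\le N}'(\omega)-\Phi^\ast|\le CN^{1/2-1/\nu}$.

Now let $N=\Theta Q^\nu$ with $\Theta\ge1$. Integrating \eqref{eq:block} bounds $\Phi-\Phi_{\le N}$. Taylor's formula for $\Phi_{\le N}$ then gives
\begin{equation}\label{eq:head}
\begin{split}
\mathcal R(\eps)={}&\sum_n\frac{\chi(n/N)}{n^{3/2}}\Big(n^2\eps^2-2\sum_{k>n\omega}(n\omega+n\eps-k)^+\Big)\\
&+O\big((\Theta^{-1/2}+\Theta^{1/2-1/\nu})\eps^\beta\big).
\end{split}
\end{equation}
For $\Theta=1$, \eqref{eq:S2} bounds the sum by $C(\eps^2N^{3/2}+\eps N^{1/2}/Q)\le C\eps^\beta$.

(d) Consider the lattice
\[\mathcal L_\eps=\big\{\big(n\sqrt\eps,\ (k-n\omega)/\sqrt\eps\big):n,k\in\ZZ\big\}.\]
By \eqref{eq:head} with $\nu=1$, we have $\eps^{-5/4}\mathcal R(\eps)=G_\Theta(\mathcal L_\eps)+O(\Theta^{-1/2})+o(1)$ as $\eps\to0$, where
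\[G_\Theta(\mathcal L)=\int_0^\infty\chi(x/\Theta)\sqrt x\,dx-2\sum_{(x,y)\in\mathcal L,\ 0<y<x}\chi(x/\Theta)\,\frac{x-y}{x^{3/2}}.\]
Let a prime denote algebraic conjugation, and put
\[\mathcal L_\eps^\ast=\big\{\big(\sqrt\eps\,z'/(\omega-\omega'),\ z/\sqrt\eps\big):z\in\ZZ+\ZZ\omega\big\}.\]
Pell's equation provides a unit $e_\ast>1$ with $e_\ast e_\ast'=1$ that maps $\ZZ+\ZZ\omega$ onto itself. So $\mathcal L_\eps^\ast$ has period $2\log e_\ast$ in $\log\eps$, and $G_\Theta(\mathcal L_\eps^\ast)$ is a continuous periodic function of $\log\eps$.

The shear $(x,y)\mapsto(x-\eps y/(\omega-\omega'),y)$ maps $\mathcal L_\eps^\ast$ onto $\mathcal L_\eps$. It preserves $y$, and the summand of $G_\Theta$ is Lipschitz in $x$ away from the origin. The lattices $\mathcal L_\eps^\ast$ form a compact family. Therefore
\[\limsup_{\eps\to0}|\eps^{-5/4}\mathcal R(\eps)-G_\Theta(\mathcal L_\eps^\ast)|\le C\Theta^{-1/2}.\]
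By periodicity, the functions $G_\Theta(\mathcal L_\eps^\ast)$ are uniformly Cauchy as $\Theta\to\infty$. Their limit is the required $\Psi_0(\log\eps)$.

Let $\eps_j=e_\ast^{-2j}$. Then $\eps_j^{-5/4}\mathcal R(\eps_js)\to s^{5/4}\Psi_0(\log s)$ locally uniformly in $s>0$. Take a primitive vector $(x,y)$ of $\mathcal L_1^\ast=\mathcal L_{\eps_j}^\ast$ with $x,y>0$, and put $s_0=y/x$. In $\mathcal L_{\eps_j}^\ast$ this vector comes from $z=a_j-q_j\omega$ with $a_j,q_j$ coprime. We have $q_j\sqrt{\eps_j}\to x$ and $(a_j/q_j-\omega)/\eps_j\to s_0$. Apply (b) with $\Delta=d\eps_j$, where $0<d<c_\ast/x^2$, and let $j\to\infty$. On $[s_0+d,s_0+2d]$ the function $s^{5/4}\Psi_0(\log s)$ then has distance at least $c_\ast x^{-3/2}\sqrt d$ from every affine function. So it is not differentiable at $s_0$. The slopes $s_0$ are dense in $(0,\infty)$.
\end{proof}

\begin{lemma}\label{lem:rho}
Assume $(D_\nu)$, or assume nothing about $\omega$ and put $\beta=\frac12$. There is an affine function $l$ such that
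\[\rho(\theta)=l(\theta)+\frac{h^2}{2\sqrt{2\pi}}\,\Phi\Big(\omega+\frac\theta h\Big)+O(\theta^{\beta+1/8}).\]
\end{lemma}

\begin{proof}
Put $\eps=\theta/h$, $x=\omega+\eps$, $\psi(w)=\e e^{w(J-x)}$ and $\phi(s)=\e e^{is(J-\omega)}$. Then $|\phi(s)|\le e^{-cs^2}$ on $[-\pi,\pi]$, and $\psi$ equals $1$ at $0$ and at $\bar\lambda=h\lambda_\theta$.

1. \emph{An exact formula.} Let $\Gamma$ be the polygon with vertices $-i\pi$, $\bar\lambda/2-i\pi$, $\bar\lambda/2+i\pi$, $i\pi$. On it $|\psi|<1$. In Spitzer's formula we insert $y^+=\frac1{2\pi i}\int e^{wy}w^{-2}dw$, taken along the translates $\Gamma+2\pi im$. Since $\psi(w+2\pi im)=\psi(w)e^{-2\pi imx}$, we get
\[\frac{\e M_\theta}h=\sum_{n\ge1}\frac1{2\pi in}\int_\Gamma\psi(w)^n\big(w^{-2}+\mathcal K(w,nx)\big)\,dw,\]
where
\[\mathcal K(w,z)=\sum_{m\ne0}\frac{e^{-2\pi imz}}{(w+2\pi im)^2}=-\partial_w\Big(\frac{e^{w\{z\}}}{e^w-1}-\frac1w\Big).\]
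The kernel $\mathcal K$ is analytic in $|w|<2\pi$. In $z$ it is continuous, periodic, and smooth on $[0,1]$. Also $\mathcal K(0,z)=-\frac12B(z)$.

The terms with $w^{-2}$ add up to $-\frac1{2\pi i}\int_\Gamma\log(1-\psi(w))w^{-2}dw$. Write $1-\psi(w)=w(\bar\lambda-w)D(w,\eps)$, where $D$ is analytic and has no zeros near $[-i\pi,i\pi]\times\{0\}$. For $\log w$ and $\log D$ we move $\Gamma$ to a fixed path to the right of $0$. For $\log(\bar\lambda-w)$ we move it to a fixed path to the left of $0$, and the residue contributes $1/\bar\lambda$. The integrals over the fixed paths are analytic in $\eps$. Up to an analytic function of $\eps$, therefore, $-\rho(\theta)/h$ equals
\[\sum_{n\ge1}T_n(\eps,nx),\qquad T_n(\eps,z)=\frac1{2\pi n}\int_{-\pi}^\pi\phi(s)^ne^{-in\eps s}\mathcal K(is,z)\,ds .\]

2. \emph{The tail.} Let $N=\lfloor\eps^{-5/4}\rfloor$ and $\eps'\in\{0,\eps\}$. We claim that
\begin{equation}\label{eq:tail}
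\sum_{n>N}T_n(\eps',nx)=O(\eps^{\beta+1/8}).
\end{equation}
The frequency $m$ of $\mathcal K$ contributes at most
\[Cm^{-2}\int_{-\pi}^\pi\Big|\sum_{n>N}\frac{z_m^n}n\Big|\,ds,\qquad z_m=\phi(s)e^{-i\eps's-2\pi imx}.\]
This is at most $Cm^{-2}N^{-1/2}$, which settles the case $\beta=\frac12$. Now assume $(D_\nu)$ and $\|mx\|>Q^{-\nu}$. We have both $|1-z_m|\ge cs^2$ and $|1-z_m|\ge4\|mx\|-Cs^2-\pi\eps$, so $|1-z_m|\ge cQ^{-\nu}$. Summation by parts then improves the bound to $Cm^{-2}N^{-3/2}Q^\nu$. For the remaining $m$ we use \eqref{eq:S1}. The total is at most
\[C(N^{-1/2}Q^{-2}+N^{-3/2}Q^\nu)\le C\big(\eps^{\frac58+\frac2{\nu+1}}+\eps^{\frac78+\frac1{\nu+1}}\big).\]
As $\nu\ge1$, this proves \eqref{eq:tail}.

3. \emph{The main term.} On $[-\pi,\pi]$ we have, with a complex constant $k$,
\[\phi(s)^n=e^{-ns^2/(2h^2)}(1+kns^3)+O\big((ns^4+n^2s^6)e^{-cns^2}\big).\]
Expand $\mathcal K(is,z)$ in $s$ and note that odd terms integrate to zero. In the norm of $C^2[0,1]$ this gives $\partial_\eps T_n(0,\cdot)=O(n^{-3/2})$ and
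\[T_n(0,\cdot)=-\frac h{2\sqrt{2\pi}}\,n^{-3/2}B+E_n,\qquad E_n=O(n^{-5/2}).\]
Moreover $|\partial_\eps^2T_n|\le Cn^{-1/2}$ everywhere. We use Taylor's formula for $n\le N$, with total error $O(\eps^{11/8})$, and \eqref{eq:tail} for $n>N$. Since $\beta\le\frac54$,
\[\sum_nT_n(\eps,nx)=-\frac{h\,\Phi(x)}{2\sqrt{2\pi}}+\sum_nE_n(nx)+\eps\sum_n\partial_\eps T_n(0,nx)+O(\eps^{\beta+1/8}).\]
The last sum is $\frac12$-H\"older in $x$, so the last term before the error is linear in $\eps$ up to $O(\eps^{3/2})$. The sum of the $E_n(nx)$ is Lipschitz in $x$, which is enough for $\beta=\frac12$.

Under $(D_\nu)$ we subtract from $E_n(nx)$ its tangent at $x=\omega$. The difference is always $O(\eps n^{-3/2})$. It is $O(\eps^2n^{-1/2})$ if $[n\omega,nx]$ contains no integer. Using \eqref{eq:S2} for $n\le1/\eps$, the differences add up to $O(\eps^{3/2}+\eps Q^{-3/2})$. As $\eps Q^{-3/2}=\eps^{\beta+1/2}$, the lemma follows.
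\end{proof}

\begin{theorem}\label{th:main}
Let $\xi=h(J-\omega)$ be a bounded lattice variable with mean $0$, variance $1$ and maximal span $h$. Let $\mu$ be the irrationality exponent of $\omega$, with $\mu=\infty$ for rational $\omega$, and put
\[\eta=\frac14+\frac3{4\mu}.\]
There are constants $A_0,A_1$ such that
\begin{equation}\label{eq:main}
b(t)=\alpha\sqrt t+A_0+\frac{A_1}{\sqrt t}-\frac{h^2}{2\sqrt{2\pi}}\,\Phi\Big(\omega+\frac\alpha{2h\sqrt t}\Big)+O\big(t^{-\eta-1/20}\big).
\end{equation}
With $c_0$ from Theorem \ref{th:gen} and a suitable $c_1$, the remainder $\mathcal E(t)=b(t)-\alpha\sqrt t-c_0-c_1t^{-1/2}$ has the following properties.
\begin{enumerate}
\item[(i)] Along real times, and also along integer times,
\[\limsup_{t\to\infty}\frac{\log|\mathcal E(t)|}{\log t}=-\eta\qquad\text{and}\qquad\limsup_{t\to\infty}t^{5/8}|\mathcal E(t)|>0 .\]
No other choice of $c_0,c_1$ makes the first limit smaller or the second zero.
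\item[(ii)] If $\omega=a/q$ in lowest terms, then
\[\mathcal E(t)\sim\frac{\zeta(3/2)\sqrt\alpha}{2\pi^{3/2}}\Big(\frac hq\Big)^{3/2}t^{-1/4}.\]
\item[(iii)] If $\omega$ is a quadratic irrational, then $\mathcal E(t)=t^{-5/8}(\Psi(\log t)+o(1))$. The function $\Psi$ is continuous, periodic, and not differentiable on a dense set.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eps=\theta(t)/h$.

1. \emph{The formula.} We insert Lemma \ref{lem:rho} into Theorem \ref{th:gen}(ii). The error is $O(\eps^{3/4+3\gamma/8}+\eps^{\beta+1/8})$, and we need both exponents to be at least $2\eta+\frac1{10}$. For $\mu=\infty$ take $\gamma=0$ and $\beta=\frac12$. Otherwise take $\nu$ slightly above $\mu-1$, so that $\beta$ is close to $2\eta$. By Lemma \ref{lem:ren} we may take $\gamma$ slightly below $2/\nu$. This suffices, because
\[\frac34+\frac3{4(\mu-1)}-2\eta-\frac1{10}=\frac{3((\mu-3)^2+1)}{20\mu(\mu-1)}>0 .\]
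So \eqref{eq:main} holds. For any choice of $c_0,c_1$ it takes the form
\begin{equation}\label{eq:E}
\mathcal E(t)=-\frac{h^2}{2\sqrt{2\pi}}\big(\Phi(\omega+\eps)-l(\eps)\big)+O(\eps^{2\eta+1/10})
\end{equation}
with an affine function $l$, and every affine $l$ occurs.

2. \emph{Upper bounds.} Choose $l(\eps)=\Phi(\omega)+\Phi^\ast\eps$. Here $\Phi^\ast$ is the value in Lemma \ref{lem:phi}(c) for $\nu<2$ if $\mu<3$, and $\Phi^\ast=0$ otherwise. Then $\mathcal E(t)=O(t^{-\eta+\delta})$ for every $\delta>0$. For $\mu<\infty$ this follows from Lemma \ref{lem:phi}(c) with $\nu\downarrow\mu-1$, and for $\mu=\infty$ from the H\"older continuity of $\Phi$. In particular $c_0$ is the constant of Theorem \ref{th:gen}. Parts (ii) and (iii) follow from \eqref{eq:E} and Lemma \ref{lem:phi}(a) and (d).

3. \emph{Lower bounds.} For rational $\omega$ they follow from (ii). Let $\omega$ be irrational and let $l$ be any affine function.

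If $\mu>2$, take $m\in(2,\mu)$. Infinitely many reduced fractions satisfy $\Delta:=|\omega-a/q|<q^{-m}$. For large $q$, Lemma \ref{lem:phi}(b) applies, and its interval lies in $[\omega,\omega+3\Delta]$. So some $\eps\in(0,3\Delta]$ satisfies
\begin{equation}\label{eq:low}
|\Phi(\omega+\eps)-l(\eps)|\ge cq^{-3/2}\Delta^{1/2}\ge c\,\eps^{\frac12+\frac3{2m}}.
\end{equation}
If $\mu=2$, take the convergents with $0<a/q-\omega<q^{-2}$ and put $\Delta=c_\ast q^{-2}$. This gives \eqref{eq:low} with $m=2$ for some $\eps\in(0,Cq^{-2}]$.

For $m$ close to $\mu$ in the first case, and always in the second, the bound \eqref{eq:low} dominates the error in \eqref{eq:E}. This proves (i) along real times. Rounding $t$ to an integer changes $\eps$ by $O(\eps^3)$. It changes the left side of \eqref{eq:low} by $O(\eps^{3/2})$, which is negligible.
\end{proof}

\begin{remark}
There is a transition at $\mu=3$. For $\mu<3$ the boundary has a genuine expansion up to the order $t^{-1/2}$. For $\mu>3$ the irregular term is larger than $t^{-1/2}$ along a sequence, and the value of $c_1$ plays no role.
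\end{remark}

\section{Examples}\label{sec:ex}
Suppose we toss a coin that shows heads with probability $p\in(0,1)$ and receive the proportion of heads when we stop. This is \eqref{eq:V} with $\omega=p$ and $h=(p(1-p))^{-1/2}$. With $k$ heads after $n$ tosses, stopping is optimal if and only if $k\ge pn+b(n)/h$.

\begin{example}[Commensurable jumps]
The fair coin has $h=q=2$ and $c_0=-\frac12$, so Theorem \ref{th:main}(ii) reproduces the coefficient $0.2149\ldots$ in \eqref{eq:elton}. For this coin the remainder in \cite{Vec26} is smaller than ours. The three-point law in \cite[Example 2]{CF19} has the jumps $-1.5$, $0.2$ and $1$. Here $h=\frac1{10}$ and $q=1$, so its $t^{-1/4}$ coefficient is that of the fair coin times $10^{-3/2}$.
\end{example}

\begin{example}[Typical coins]
Almost every $p$ has $\mu=2$, and so does every irrational algebraic $p$ by Roth's theorem \cite{Rot55}. For these coins the term $t^{-1/4}$ is absent, and
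\[b(t)=\alpha\sqrt t+c_0+c_1t^{-1/2}+O(t^{-5/8+\delta})\qquad\text{for every }\delta>0 .\]
The remainder is not $o(t^{-5/8})$.
\end{example}

\begin{example}[Every exponent occurs]
Let $2\le\mu<\infty$. Define $p$ by its continued fraction, choosing each partial quotient as $\lceil q^{\mu-2}\rceil$, where $q$ is the denominator of the preceding convergent. Then $p$ has irrationality exponent $\mu$. Together with the rational case, this shows that every $\eta\in[\frac14,\frac58]$ is the exponent of some coin.
\end{example}

\begin{example}[The golden coin]
For $p=(\sqrt5-1)/2$ we can take $e_\ast=(3+\sqrt5)/2$ in the proof of Lemma \ref{lem:phi}(d). The function $t^{5/8}\mathcal E(t)$ is bounded for large $t$ and has no limit. Asymptotically it repeats the same profile each time $t$ is multiplied by $e_\ast^4\approx46.98$, and this profile is not differentiable on a dense set.
\end{example}

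\section{Conclusion}
For bounded increments, the boundary of the $S_n/n$ problem is governed by the maximum of the walk relative to a straight line. For lattice increments, the paths that land exactly on this line produce the series $\Phi$, whose effect on $b$ is determined by the arithmetic of the jumps. In particular, for no coin is $b(t)$ of the form $\alpha\sqrt t+c_0+c_1t^{-1/2}+o(t^{-5/8})$, even at integer times. This makes the irregularity expected in \cite{CF19} quantitative. Our statements concern large $t$, and we make no claim about the differentiability of $b$ at a given time. We have not determined the exact exponent for discrete increments that do not lie on a shifted lattice, although Theorem \ref{th:gen} applies to the bounded ones.

\end{document}
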